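# Time Complexity of the Minimum Committee Problem and Its Approximation under the Weak Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

Let $a_1,\dots,a_m\in\mathbb Q^n$ be nonzero vectors, and consider the possibly inconsistent system

$$(a_j,x)>0,\qquad j\in[m]=\{1,\dots,m\}.\tag{1}$$

A committee of (1) is a finite sequence of vectors in which every inequality is satisfied by more than half of the terms. We write $\mathrm{opt}$ for the least length of a committee ($\infty$ if there is none) and $L$ for the bit length of the system.

**Minimum committee of linear inequalities (MCLE).** Given system (1), find a committee of length $\mathrm{opt}$ or report that none exists.

Our starting point is the main theorem of Khachai's note.

**Theorem 1** [1]. *MCLE is NP-hard. It is NP-complete to decide whether* $\mathrm{opt}\le3$.

The problem is also NP-hard in every fixed dimension $n\ge3$, and it lies outside APX unless $P=NP$ (see [2]). Polynomial-time approximation algorithms are given in [2, 3]. Khot and Saket [4] showed that, unless $NP=RP$, an intersection of two half-spaces cannot be learned by any function of a constant number of half-spaces.

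Exhaustive search decides whether $\mathrm{opt}\le q$ in time $L^{O(nq)}$. The results above do not show whether the product $nq$ is needed in the exponent, or how much is saved by accepting a longer committee. The closest reductions concern exact versions of other problems. Separation by two hyperplanes [5] and fitting two threshold neurons [6] are W[1]-hard with respect to the dimension. Separation by lines in the plane is W[1]-hard with respect to the number of lines [7]. For exact $k$-means, a reduction involving the product of two such parameters appears in [8].

We prove the following.

1. Under the weak exponential time hypothesis (stated below), the exponent $nq$ cannot be lowered to $(nq)^{1-\varepsilon}$. This is so whether $n$ grows, $q$ grows, or both do, provided that $n,q\ge3$.

2. Under the same hypothesis, approximation within a factor $\rho\le n^{1/C}$ cannot be achieved with exponent $(nq)^{1-\varepsilon}/\rho^C$, where $C$ is an absolute constant. Thus exhaustive search remains nearly optimal even for approximation within a small power of $n$.

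3. Unconditionally, approximation within $\rho$ is possible with exponent $O(1+nq/\rho)$. So a polynomial loss in $\rho$ is unavoidable.

All algorithms are deterministic. Deleting a term from a committee of even length leaves a committee, and so does appending a generic pair $x,-x$. We therefore take $q$ odd; then $\mathrm{opt}\le q$ means that there is a committee of length exactly $q$.

**Committee with a gap (GAP-COM).** Given system (1), an odd $q$, and an integer $\rho\ge1$, distinguish $\mathrm{opt}\le q$ from $\mathrm{opt}>\rho q$.

For $\rho=1$, this is the exact decision problem. The basic theorem is an unconditional reduction.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula with $M\ge2$ clauses and integers $n\ge3$, odd $q\ge3$, and $1\le\rho\le n^{1/C}$, one can construct a system (1) in $n$ unknowns in time $2^{O(t)}$, where*

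$$t=\frac{\rho^C M(\log M)^C}{nq}+(nq)^C\log M,$$

*such that $\mathrm{opt}\le q$ if the formula is satisfiable and $\mathrm{opt}>\rho q$ otherwise.*

The *weak exponential time hypothesis* (Weak ETH) says that there is no $\varepsilon>0$ for which satisfiability of 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^{1-\varepsilon})}$. See [9] for its equivalent forms. We do not use the original ETH, which has recently been reported to be false (see [9]).

Call a sequence of triples $(n_i,q_i,\rho_i)$, $i\ge2$, *admissible* if its terms satisfy the conditions of Theorem 2, are computable in time $i^{O(1)}$, and obey $i\le n_iq_i\le i^{O(1)}$. Examples are $(3,2i+1,1)$, $(i+1,3,\lfloor i^{\gamma}\rfloor)$, and $(i+1,2i+1,\lfloor i^{\gamma}\rfloor)$ for rational $0\le\gamma\le1/C$.

**Theorem 3.** *Assume Weak ETH. Fix $\varepsilon>0$ and an admissible sequence along which $\alpha=(nq)^{1-\varepsilon}/\rho^C\ge1$. Then no algorithm solves GAP-COM for all triples of the sequence in time*

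$$2^{(nq)^{O(1)}}L^{O(\alpha)}.$$

**Proof.** Given a formula with $M$ clauses, apply Theorem 2 to the triple with index $i=\lceil M^\gamma\rceil$ and run the supposed algorithm. The logarithm of the total time is

$$O(\alpha t)+(nq)^{O(1)}=O\big(M^{1-\gamma\varepsilon}(\log M)^C+M^{O(\gamma)}\log M\big).$$

For a sufficiently small constant $\gamma>0$, this contradicts Weak ETH. ∎

Theorem 2 is derived from two propositions and a sampling lemma. They use the following problem.

**Network satisfiability.** A network has $k$ groups of $b$ variables each. Every variable has $N\ge2$ possible values. Every constraint involves one or two variables and lists their forbidden values or pairs of values. Decide whether some assignment satisfies all constraints.

A partial assignment is *consistent on* a set of variables if it is defined on that set and satisfies all constraints within it.

We describe systems by finite sets of points $P\in\mathbb Q^{n-1}$ with labels $\sigma=\pm1$. A labelled point stands for the inequality $\sigma\,((P,1),x)>0$, so the members of a committee are affine functions. After a small perturbation, none of them vanishes at a labelled point. The *vote* at a point is the sum of their signs, and it must have the sign of the label. Adding unused coordinates does not change $\mathrm{opt}$.

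The first proposition handles $\rho=1$. Encoding a choice by the slope of a strip, and locating the strips with close parallel test lines, are devices also used in [6].

**Proposition 1.** *From a network one can construct in polynomial time a labelled set in $\mathbb Q^{b+1}$ that has a committee of length at most $2k+3$ if and only if the network is satisfiable. For $k=1$, the same can be achieved with length $3$.*

**Proof.** Let the values be $0,\dots,N-1$, and denote the $i$th variable of group $e$ by $(e,i)$. Write points as $(p,y)\in\mathbb R^b\times\mathbb R$, and let $\mathbf 1_i$ be the unit vectors of $\mathbb R^b$. Put $R=100kN^3$ and $U=R^2(k+1)^2$. The *base functions* are

$$G_e(p)=R^2(e^2-ep_1)\quad(e\in[k]),\qquad A_1=2U,\quad A_2=U(3-2p_1),\quad A_3=4U.$$

The *offset* of $(p,y)$ from a base function $G$ is $y-G(p)$. Note that

$$G_e(p)-G_f(p)=R^2(f-e)(p_1-e-f).\tag{2}$$

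The set consists of four types of points.

(i) Over each $p\in\{0,\pm\mathbf 1_i/(8N):i\in[b]\}$, place points with offsets $-1,0,1$ from each $G_e$, labelled $-,+,-$. Also place points with offsets $-1,1$ from $A_1$ and $A_3$, labelled $-,+$, and from $A_2$, labelled $+,-$.

(ii) For each $e$, measure offsets from $G_e$. Over $0$, place positive points with offsets $\pm(1/2-1/R)$. Over $0$ and each $\pm\mathbf 1_i$, place negative points with all offsets in $(\mathbb Z+1/2)\cap[-20N,20N]$. Over $\mathbf 1_i$, also place negative points with all integer offsets in $[-20N,20N]$ that are not permitted values of $(e,i)$.

(iii) For each forbidden pair $(u,u')$ of values of $(e,i),(e,j)$, where $i<j$, place a negative point over $\mathbf 1_i+N\mathbf 1_j$ with offset $u+Nu'$ from $G_e$.

(iv) For a constraint on $(e,i),(f,j)$, where $e<f$, list the distinct elements of $I=\{1,i,j\}$ as $i_0<i_1<\cdots$. Put $p^0=(e+f)\sum_hN^h\mathbf 1_{i_h}$. For all $u,u'\in\{0,\dots,N-1\}^I$ such that the pair $u_i,u'_j$ is forbidden, put

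$$\theta=(u,p^0),\qquad\theta'=(u',p^0),\qquad p=p^0+\frac{\theta'-\theta}{R^2(f-e)}\mathbf 1_1.$$

Place a negative point over $p$ with offset $\theta$ from $G_e$. By (2), its offset from $G_f$ is $\theta'$. Observe that $\theta$ determines $u$ and $\theta'$ determines $u'$.

Throughout, $\|p\|_1\le4kN^2$ and the specified offsets are at most $R$ in absolute value. In (iv), $\|p-p^0\|_1\le1/R$.

Call a family of $2k+3$ affine functions *regular* if, up to positive factors, it consists of

$$y-G_e-g_e^-,\quad G_e+g_e^+-y\quad(e\in[k]),\qquad y-A_1-g_1,\quad A_2+g_2-y,\quad y-A_3-g_3,$$

where each correction $g$ is affine in $p$ and $|g(p)|\le1+16N\|p\|_1$. At our points, the corrections are at most $R$ in absolute value. *Strip $e$* is the set of points whose offset from $G_e$ lies in $(g_e^-(p),g_e^+(p))$. The $e$th pair of functions contributes $2$ to the vote inside this strip and at most $0$ outside it.

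At a point of types (ii)–(iv), every base function not used in defining the point differs by at least $R^2/2$ from those used. For the $G_f$, this follows from (2). Hence the pairs not involved contribute $0$. The last three functions contribute $-1$ in types (ii) and (iii), where the point is below all three graphs. They contribute $-3$ in type (iv), where the point is above the graph of $A_2$ and below the other two. Thus, for a regular family:

(∗) The vote at a point of type (ii) or (iii) is positive exactly when the point is in strip $e$. The vote at a point of type (iv) is positive exactly when the point is in both strips $e$ and $f$.

Suppose that $z_1,\dots,z_k\in\{0,\dots,N-1\}^b$ satisfy the network. Take $g_e^\pm(p)=(z_e,p)\pm(1-1/R)/2$ and $g_1=g_2=g_3=0$. Points of type (i) are classified correctly because $|(z_e,p)|\le1/8$ there. Types (ii) and (iii) are classified correctly by (∗). In type (iv), one of $\theta-(z_e,p^0)$ and $\theta'-(z_f,p^0)$ is a nonzero integer, so the point misses one of the two strips. We obtain a committee.

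Conversely, take a committee of length at most $2k+3$. On each vertical line used in (i), we have $G_1<\dots<G_k<A_1<A_2<A_3$, with consecutive differences at least $R^2$. The line contains $2k+3$ disjoint open intervals whose ends have opposite labels: two at each $G_e$ and one at each $A_i$. Some member of the committee is correct at both ends of such an interval. An affine function changes sign at most once on a line. So there are exactly $2k+3$ members, and each changes sign in its own interval, in the prescribed direction.

Consider the members increasing in $y$, and write their zero sets as graphs $y=F(p)$. Take the one that lies within $1$ of the highest relevant base function $G$ over $0$. If it used a lower base function over one of the points $\pm p=\pm\mathbf 1_i/(8N)$, then

$$2F(0)=F(p)+F(-p)\le2G(0)-R^2+2,$$

which is impossible. Hence it uses $G$ on all these lines. Remove it and repeat, and then treat the decreasing members in the same way. Each graph is now within $1$ of its base function over $0$ and over every $\mathbf 1_i/(8N)$. So the committee is regular.

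Let $d_e=g_e^+-g_e^-$. By (∗) and (ii), $g_e^\pm(0)$ is within $1/R$ of $\pm1/2$, and $d_e(\pm\mathbf 1_i)\le1$. Hence

$$d_e(\mathbf 1_i)=2d_e(0)-d_e(-\mathbf 1_i)>1-4/R.$$

The section of strip $e$ over $\mathbf 1_i$ contains no half-integer offset. Its ends are therefore within $4/R$ of $z_{ei}\pm1/2$ for an integer $z_{ei}$, which by (ii) is a permitted value of $(e,i)$. Consequently, at all our points,

$$|g_e^\pm(p)-(z_e,p)\mp1/2|\le(1+4\|p\|_1)/R<1/4.$$

If the assignment $z$ violated a binary constraint, the corresponding point of type (iii) or (iv) would receive a positive vote by (∗). So $z$ satisfies the network.

For $k=1$, there are no points of type (iv). The same proof then works with $A_1$ and $A_2$ omitted. ∎

This argument depends on counting the members exactly, and it fails when $\rho q$ members are allowed. For $\rho\ge2$, we extract short lists of assignments from arbitrary affine functions. If the lists fail the network, we find a positive and a negative point that none of the functions distinguishes.

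**Proposition 2.** *Let a network and positive integers $s\le k$, $\ell$, $j$, $Q$ be given. Put*

$$w=2\ell,\qquad r=b(w+1),\qquad\Lambda=w^w+1,\qquad j_1=j+sw,$$

*and suppose that $N\ge2^{(krQ)^{c_0}}$, where $c_0$ is a sufficiently large absolute constant. In time $N^{O(j_1^3)}$, plus a polynomial in the size of the network, one can construct a labelled set in $\mathbb Q^{2sr}$ with the following properties.*

(a) *If the network is satisfiable, there is a committee of length $2k+2s-1$.*

(b) *If there is a committee of length at most $Q$, there is a multiset $\mathcal T$ of at most $Q$ nonempty subsets of $[k]$ for which the following holds. Call a group $e$ **light** if $\{e\}$ occurs at most $\ell$ times in $\mathcal T$. Call an $s$-element set $S\subseteq[k]$ **clean** if it includes no member of $\mathcal T$ of size at least two. Each light group $e$ has a nonempty list $\mathcal L_e$ of at most $\Lambda$ partial assignments to its variables. For every clean $S$ and every set $J_0$ of at most $j$ variables from light groups of $S$, one can choose an element from the list of each light group of $S$ so that their union is consistent on $J_0$.*

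**Proof.** In the estimates below, $O(\cdot)$ hides factors bounded by $2^{(krQ)^{O(1)}}$. We choose $c_0$ so that $N$ exceeds all such factors that occur. Put

$$H=Q+1,\qquad B=N^{j_1+w+3},\qquad a=2j_1+w+4,\qquad\kappa=N^{-2a},\qquad\delta=N^{-3a-1}.$$

*Construction.* Let the values be $1,\dots,N$, and encode a value $u$ by the block $\nu(u)=(1,u,\dots,u^w)$. An assignment to group $e$ is encoded by a vector $z_e\in\mathbb Z^r$ with one block per variable. Unassigned variables get zero blocks.

Identify $\mathbb R^{2sr}$ with the space of polynomials $y(X)$ of degree less than $2s$ with coefficients in $\mathbb R^r$. Fix an $s$-element set $S\subseteq[k]$. The polynomials vanishing on $S$ have the integer basis

$$X^h\prod_{e\in S}(X-e)\,\mathbf 1_i,\qquad0\le h<s,\quad i\in[r].\tag{3}$$

A *center* for $S$ is a combination of these $sr$ vectors with coefficients in $[H]$. If $c$ is a center and $f\in[k]\setminus S$, the coordinates of $c(f)$ are nonzero integers of the same sign.

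For $v=(v_e)_{e\in S}\in(\mathbb R^r)^S$, let $\hat v$ be the polynomial of degree less than $s$ with $\hat v(e)=v_e$ for $e\in S$. Put $P_c(v)=c+\delta\hat v$.

Call an integer vector $v$ with $\|v\|_\infty\le N^a$ *excluded* if there is a set $J$ of at most $j_1$ variables from groups of $S$ such that:

- $v$ is supported on the blocks of $J$;
- the encoding $z$ of every consistent assignment on $J$ has $(z_e,v_e)\ne0$ for some $e\in S$.

Let $\mathcal G$ be the grid $(N^{-w-1}[H]^r)^S$. For every $S$, every center $c$ for $S$, and every $g\in\mathcal G$, label $P_c(g)$ positive, and label $P_c(g+v)$ negative for every excluded $v$. Direct enumeration takes the stated time.

*Proof of* (a). Let $z$ encode a solution. Take the $2k$ functions $\delta/2\pm(z_e,y(e))$ and $2s-1$ copies of the constant $-1$. Pair $e$ contributes $2$ when $|(z_e,y(e))|<\delta/2$, and $0$ when $|(z_e,y(e))|>\delta/2$.

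At a point built from $S$, a pair $f\notin S$ contributes $0$. Indeed, $z_f$ has positive integer entries, so $|(z_f,y(f))|\ge1-O(\delta N^{a+w})>1/2$. For $e\in S$, we have $|(z_e,g_e)|\le rH/N<1/2$. Hence all $s$ pairs from $S$ contribute $2$ at a positive point. At a negative point, some $(z_e,v_e)$ is a nonzero integer, so at most $s-1$ of them do. The votes are $1$ and at most $-1$, respectively.

*Proof of* (b). Ignore the constant members of the committee, and scale each other member $\varphi$ so that its linear part has norm $1$. Say that $\varphi$ is *aligned* with $S$ if its linear part is at most $2\kappa$ in absolute value on every vector (3). If $\varphi$ is aligned with at least one set, let $T(\varphi)$ be the intersection of all such sets. These intersections form $\mathcal T$.

Let $W_e$ be the space of functionals $y\mapsto(\xi,y(e))$, and let $W_T=\sum_{e\in T}W_e$. By interpolation, any at most $2s$ of the spaces $W_e$ are independent. Hence the intersection of the spaces $W_S$, over the sets $S$ with which $\varphi$ is aligned, is $W_{T(\varphi)}$. So the vectors (3) for these sets span the annihilator of $W_{T(\varphi)}$. Choose a basis among them. By Cramer's rule, the linear part of $\varphi$ is within $O(\kappa)$ of $W_{T(\varphi)}$.

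In particular, $T(\varphi)\ne\varnothing$. If $T(\varphi)=\{e\}$, there is a vector $\xi_\varphi\in\mathbb R^r$, with both $\|\xi_\varphi\|$ and $\|\xi_\varphi\|^{-1}$ of size $O(1)$, such that

$$\varphi(P_c(g+v))-\varphi(P_c(g))=\delta\big((\xi_\varphi,v_e)+O(\kappa\|v\|)\big)\tag{4}$$

for every $S$ containing $e$, every center $c$ for $S$, and all real $g,v$.

We next define the lists. Fix a light group $e$. Call $v\in\mathbb Z^r$ *almost null* if $0<\|v\|_\infty\le B$ and $|(\xi_\varphi,v)|\le1/B$ whenever $T(\varphi)=\{e\}$.

Any $w+1$ coordinates support an almost null vector. To see this, map the $(B+1)^{2\ell+1}$ vectors on these coordinates with entries in $\{0,\dots,B\}$ to their inner products with the at most $\ell$ vectors $\xi_\varphi$. The images lie in $O(B^{2\ell})$ boxes of side $1/B$. Two vectors fall in the same box, and their difference is almost null.

Let $I_e\subseteq[r]$ be a maximal set of coordinates that supports no almost null vector. Then $|I_e|\le w$. For each $i\notin I_e$, choose an almost null vector $v_{e,i}$ supported on $I_e\cup\{i\}$. Its $i$th entry is nonzero. Therefore the space

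$$E_e=\{z\in\mathbb R^r:(z,v_{e,i})=0\text{ for all }i\notin I_e\}$$

projects bijectively onto the coordinates $I_e$.

Call $z\in E_e$ a *candidate* if each of its blocks that meets $I_e$ has the form $\nu(u)$ with $u\in[N]$. Any $w+1$ distinct vectors $\nu(u)$ are independent, and $\dim E_e\le w$. So each of these at most $w$ blocks has at most $w$ possible values, and there are at most $w^w$ candidates. A candidate defines a partial assignment through those of its blocks that encode values. Let $\mathcal L_e$ consist of these partial assignments and the empty one.

Now fix a clean $S$ and a set $J_0$ as in (b). Add to $J_0$ the variables whose blocks meet $I_e$, for each light $e\in S$. The resulting set $J$ has at most $j_1$ elements. Consider the equations

$$(z_e,v_{e,i})=0\qquad(e\in S\text{ light},\ i\notin I_e,\ i\text{ in a block of }J\text{ in group }e).\tag{5}$$

Suppose that the encoding of some consistent assignment on $J$ satisfies (5). For each light $e\in S$, take the vector of $E_e$ with the same coordinates on $I_e$. By (5), it agrees with the encoding on all blocks of $J$ in that group. It is therefore a candidate, and these candidates give the choice required in (b).

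It remains to rule out the other case, in which each of the at most $N^{j_1}$ consistent assignments on $J$ violates (5). Form $v_e=\sum_i\lambda_{e,i}v_{e,i}$ over the indices in (5), with independent uniform coefficients $\lambda_{e,i}\in\{0,\dots,N^{j_1}\}$. Put $v_e=0$ for the groups of $S$ that are not light. A given consistent assignment satisfies $(z_e,v_e)=0$ for all $e\in S$ with probability at most $1/(N^{j_1}+1)$. Also, $\|v\|_\infty\le rN^{j_1}B\le N^a$. Hence some choice of coefficients gives an excluded vector $v$, and

$$|(\xi_\varphi,v_e)|\le rN^{-w-3}\quad\text{whenever }T(\varphi)=\{e\}\subseteq S.\tag{6}$$

If $\varphi$ is not aligned with $S$, a unit step in one of the coefficients of a center changes $\varphi$ by more than $2\kappa$. Thus $|\varphi(c)|\le\kappa$ for at most a $1/H$ fraction of the centers. Since $H>Q$, some center $c$ has $|\varphi(c)|>\kappa$ for all members not aligned with $S$. These members have constant sign on the points built from $S$ and $c$, because those points are within $O(\delta N^a)<\kappa$ of $c$.

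If $\varphi$ is aligned with $S$, then $T(\varphi)=\{e\}\subseteq S$, because $S$ is clean. By (4), one step in $\mathcal G$ along the coordinate where $|\xi_\varphi|$ is largest changes $\varphi$ by more than $2\delta N^{-w-2}$. The same counting gives $g\in\mathcal G$ with $|\varphi(P_c(g))|>\delta N^{-w-2}$ for all aligned members. By (4) and (6), passing from $g$ to $g+v$ changes each of them by only $O(\delta N^{-w-3})$.

Thus every member has the same sign at the positive point $P_c(g)$ and at the negative point $P_c(g+v)$. This is impossible for a committee. ∎

The lists in Proposition 2 have length exponential in $\ell$. To lose only a polynomial in $\rho$, we need to pass from local to global choices at a cost polynomial in $\ln\Lambda$. The next lemma is a form of the subsampling theorem for dense constraint systems (cf. [10]). We prove it by the entropy argument used in correlation rounding [11].

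**Lemma 1.** *Let $\mathcal L_1,\dots,\mathcal L_k$ be nonempty lists of size at most $\Lambda$, where $\Lambda\ge2$, with a symmetric relation of conflict between elements of different lists. Let $0<\mu<1$, $\tau=\lceil36\mu^{-2}\ln\Lambda\rceil$, and $s=\tau^2+\tau$. Suppose that at least a $1-\mu/4$ fraction of the tuples $(e_1,\dots,e_s)\in[k]^s$ admit a conflict-free choice $z_i\in\mathcal L_{e_i}$. Then one can choose an element from every list so that fewer than $\mu k^2$ ordered pairs are in conflict.*

**Proof.** Choose the tuple uniformly. Choose $(z_i)$ uniformly among its conflict-free choices, or among all choices if there is no conflict-free one. The variables $Z_i=(e_i,z_i)$ are exchangeable. Write $\mathsf H$ for entropy in natural units. Then

$$\mathsf H(e_{i+1},\dots,e_s\mid Z_{\le i})\ge(s-i)\ln k-i\ln\Lambda.$$

Subadditivity and exchangeability give

$$\mathsf H(e_{i+1}\mid Z_{\le i})\ge\ln k-(\ln\Lambda)/\tau\qquad(0\le i\le\tau).\tag{7}$$

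Put $h_i=\mathsf H(Z_{i+1}\mid Z_{\le i})$. We have $h_0\le\ln k+\ln\Lambda$ and $h_\tau\ge\ln k-\ln\Lambda$. So $h_i-h_{i+1}\le2(\ln\Lambda)/\tau$ for some $i<\tau$. By exchangeability, this difference is the mutual information of $Z_{i+1}$ and $Z_{i+2}$ given $Z_{\le i}$.

Given $Z_{\le i}$, choose $g(e)\in\mathcal L_e$ independently for each $e$, according to the conditional law of $z_{i+1}$ given $e_{i+1}=e$. If that event has probability zero, choose arbitrarily. Let $\pi$ be the law of $(e,g(e))$ for uniform $e$.

We apply Pinsker's inequality and average over $Z_{\le i}$. The conditional law of $(Z_{i+1},Z_{i+2})$ is within total variation distance $\mu/6$, on average, of the product of its marginals. By (7), each marginal is on average within $\mu/6$ of $\pi$. Hence two independent samples from $\pi$ are in conflict with average probability at most $\mu/4+\mu/2<\mu$. There are no conflicts within a list, so this probability equals the expected fraction of conflicting ordered pairs in $g$. ∎

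**Proof of Theorem 2.** Let $\rho=1$. Put $b=n-2$ and $k=\max\{1,(q-3)/2\}$, so that $kb\ge nq/15$. Split the clauses evenly into $kb$ batches, and make each batch a variable. A value specifies a satisfying assignment for each clause of the batch, and the constraints forbid disagreements. Repeating values if necessary, we may take $N=7^{\lceil M/(kb)\rceil}$. Now apply Proposition 1.

Let $\rho\ge2$. We use Dinur's nearly linear PCP theorem together with her degree reduction [12], in the following form. A 3-CNF formula with $M$ clauses can be transformed in polynomial time into $M_1\le O(M(\log M)^{O(1)})$ binary constraints over an alphabet of constant size, with each variable occurring in at least one and at most a constant number of constraints. A satisfiable formula gives satisfiable constraints. For an unsatisfiable formula, every assignment violates at least $\varepsilon_0M_1$ constraints, where $\varepsilon_0\in(0,1)$ is absolute.

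By taking disjoint copies, we ensure that $M_1\ge(nq)^{c_1}$ for a large absolute constant $c_1$. This adds at most $(nq)^{c_1}$ constraints. Put

$$Q=\rho q,\qquad\mu=\varepsilon_0/11,\qquad\ell=\lceil5\rho/\mu\rceil,\qquad k=\lfloor q/4\rfloor.$$

Define $w,\Lambda$ as in Proposition 2 and $s$ as in Lemma 1. Let $h=\lceil6\mu^{-1}\ln\Lambda\rceil+1$ and $j=s^2h$. We say that $q$ is *large* if $k\ge24\rho s^2/\mu$. In that case, $q\le5k$ and $2k+2s-1\le q$.

If $q$ is not large, then $q\le\rho^{O(1)}$, and we change the parameters. We take $k=s=1$ and $\ell=Q$, define $w,\Lambda$ accordingly, and put $h=\lceil\varepsilon_0^{-1}\ln\Lambda\rceil+1$ and $j=2h$.

In both cases, $s,w,j\le\rho^{O(1)}$ and $k\ge q/\rho^{O(1)}$. Put $b=\lfloor(n-1)/(2s(w+1))\rfloor$. If $C$ is large enough, the condition $n\ge\rho^C$ gives $b\ge1$ and $kb\ge nq/\rho^{O(1)}$.

Partition the variables into $k$ groups so that each group has at most $4M_1/k$ variables, and at most $3M_1/k^2$ constraints lie between any two groups or within any one. Such a partition can be found in polynomial time. Indeed, in a uniformly random partition, these counts have means at most $2M_1/k$ and $2M_1/k^2$. Their variances are $O(M_1)$, since the degrees are bounded. The method of conditional expectations, applied to the sum of the squared deviations, makes every deviation $O(k\sqrt{M_1})\le M_1/k^2$.

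Split each group evenly into $b$ batches, and regard each batch as one variable. We retain all $M_1$ constraints, with multiplicity. Repeating values, we obtain a network that satisfies the hypothesis of Proposition 2, with

$$\log N=O(M_1/(kb))+(nq)^{O(1)}.$$

The proposition yields a system in at most $n$ unknowns in time $N^{\rho^{O(1)}}+M_1^{O(1)}$, which is $2^{O(t)}$ for large $C$. If the formula is satisfiable, then $\mathrm{opt}\le2k+2s-1\le q$.

Suppose that the formula is unsatisfiable but $\mathrm{opt}\le Q$, and take the lists from part (b). Say that a partial assignment *fails* a constraint if it violates the constraint or leaves one of its variables unassigned.

If $q$ is not large, the only group is light and $\{1\}$ is clean. Each element of the list fails at least an $\varepsilon_0$ fraction of the constraints. Since $\Lambda(1-\varepsilon_0)^h<1$, there is a set of at most $h$ constraints such that every element fails one of them. The variables of these constraints form a set $J_0$ contradicting (b).

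Now let $q$ be large. At most $Q/\ell\le\mu k$ groups are not light. Give each of them the list consisting of the empty assignment, with no conflicts. For distinct light groups, declare two list elements to be in conflict if their union fails at least $\mu M_1/k^2$ constraints between these groups.

A conflicting pair fails at least a $\mu/3$ fraction of the constraints between its groups, and $\Lambda^2(1-\mu/3)^h<1$. So, for each pair of light groups, we can select at most $h$ constraints such that every conflicting pair fails one of them. For a clean $S$, the constraints selected within $S$ involve at most $s^2h=j$ variables. By (b), $S$ therefore has a conflict-free choice.

A uniform tuple in $[k]^s$ has a repeated entry or is not clean with probability at most

$$s^2/k+Qs^2/k^2\le6\rho s^2/k\le\mu/4.$$

Lemma 1 gives a choice from all lists with fewer than $\mu k^2$ conflicts. Extend it arbitrarily to a full assignment. This assignment violates at most $3M_1/k\le3\mu M_1$ constraints within groups and at most $3\mu M_1$ constraints touching groups that are not light. It violates at most $3\mu M_1$ constraints between conflicting groups and at most $\mu M_1$ others. The total is at most $10\mu M_1<\varepsilon_0M_1$, a contradiction. ∎

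The two propositions also have consequences that do not involve Weak ETH.

**Corollary 1.** *For $n=3$, deciding whether $\mathrm{opt}\le q$ is W[1]-hard with parameter $q$. For every constant $Q\ge3$, distinguishing $\mathrm{opt}\le3$ from $\mathrm{opt}>Q$ is W[1]-hard with parameter $n$.*

**Proof.** The existence of a $D$-clique in a graph is expressed by a network with $D$ variables. For the first assertion, apply Proposition 1 with $k=D$ and $b=1$.

For the second, apply Proposition 2 with $k=s=1$, $b=D$, $\ell=Q$, and $j=2\Lambda$, repeating values to make $N$ large enough. If the network is unsatisfiable and $\mathrm{opt}\le Q$, select one failed constraint for each element of the list. The variables of these constraints contradict (b). The dimension is $O(DQ)$, and the exponent of the reduction depends only on $Q$. ∎

**Remark 1.** The reduction in Proposition 1 is polynomial in all its parameters. Its case $k=1$ therefore contains Theorem 1.

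We turn to the upper bound. It uses the classical construction of cuttings from nets [13] and iterative reweighting, as in [14]. We include the construction to make the dependence on $n$ explicit.

**Lemma 2.** *There is $R=O(n^4)$ with the following property. Given a multiset of hyperplanes through the origin in $\mathbb R^n$, of bit length $L$, and $0<\eta<1$, one can list at most $(R/\eta)^{2n}$ nonempty open polyhedral cones that cover $\mathbb R^n$ up to a null set, each of which meets at most an $\eta$ fraction of the hyperplanes. The time required is $n^{O(n)}(R/\eta)^{2n}L^{O(1)}$.*

**Proof.** Let $a_j$ be the normals. The sets $\{j:(a_j,x)(a_j,y)<0\}$ form a range space of VC-dimension $d=O(n)$. Their traces on a subset of the hyperplanes can be listed by enumerating pairs of faces of its arrangement. For a range space with such an oracle, the algorithm of [15] finds a $(1/u)$-net of size $O(du\log(du))$ using $(du)^{O(d)}$ operations per element. Here a $(1/u)$-net is a subset meeting every range that contains more than a $1/u$ fraction of the elements.

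Take $u=Rn^2$ and add the coordinate hyperplanes to the net. If $R=cn^4$ with a large constant $c$, we have at most $R^2/2$ hyperplanes. Choose a vector in the relative interior of each nonzero face of their arrangement. The maximal chains of nonzero faces span simplicial cones that cover the space. A chain is specified by $n$ hyperplanes and $n$ choices of side, so there are at most $R^{2n}$ cones.

No hyperplane of the net strictly separates two generators of one cone. Every hyperplane meeting the interior of that cone strictly separates two of its generators. Hence the interior meets at most an $n^2/u=1/R$ fraction of the given hyperplanes.

For each open cone, repeat the construction with the hyperplanes that meet it. Intersect the new cones with the old one and discard empty intersections. After $\lceil\log_R(1/\eta)\rceil$ levels, we have the required list. Every level uses only input and coordinate hyperplanes, so the coefficients have polynomial bit length. ∎

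**Theorem 4.** *Given system (1), an odd $q\ge3$, and an integer $\rho\ge1$, one can either find a committee of length at most $\rho q$ or correctly report that $\mathrm{opt}>q$, in time*

$$(nq\rho)^{O(nq)}\,m^{4nq/\rho}\,L^{O(1)}.$$

**Proof.** Put $K=\lceil\rho/2\rceil$, $T=2K-1\le\rho$, $\lambda=\lceil(2m)^{1/K}\rceil$, and $\eta=1/(2\lambda Tq)$. Each inequality $j$ has a counter $u_j$, initially zero.

A *step* applies Lemma 2, taking the $j$th hyperplane with multiplicity $\lambda^{u_j}$. It then selects one cone and increments the counters of the hyperplanes that meet this cone. A step multiplies $\sum_j\lambda^{u_j}$ by at most $1+\lambda\eta$. During any $Tq$ steps, this sum therefore stays below $2m\le\lambda^K$. Hence $u_j\le K-1$ throughout.

The algorithm runs $T$ rounds. In each round, starting from the current counters, it tries all sequences of $q$ steps. It retains one sequence in which, for every $j$, at least $(q+1)/2$ of the selected cones meet the half-space $(a_j,x)>0$.

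Such a sequence exists if $\mathrm{opt}\le q$. Indeed, the members of a committee of length $q$ can be perturbed one at a time into listed cones without losing any satisfied inequality. If no such sequence is found, the algorithm reports that $\mathrm{opt}>q$.

Otherwise, it outputs one point from each of the $Tq$ retained cones. A cone that meets a half-space but not its boundary lies in that half-space. So inequality $j$ is satisfied by at least

$$T(q+1)/2-(K-1)=(Tq+1)/2$$

of the points, and they form a committee. Each round tries at most $(2R\lambda Tq)^{2nq}$ sequences. Since $\lambda\le4m^{2/\rho}$, the time bound follows. ∎

**Remark 2.** Theorems 3 and 4 leave the power of $\rho$ in the exponent undetermined, between $1$ and $C$. The lower bound for $\rho\ge2$ requires $n\ge\rho^C$, so it says nothing about approximation in small dimensions such as $n=3$.

Finally, consider the affine problem from [1].

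**Minimum affine separating committee (MADC).** Given finite sets $A,B\subset\mathbb Q^d$, find a shortest sequence of affine functions of which a strict majority is positive at each point of $A$ and a strict majority is negative at each point of $B$, or report that none exists.

**Corollary 2.** *Theorems 2 and 4, Corollary 1, and, under Weak ETH, Theorem 3 hold for MADC with $n=d+1$. Moreover, if $\rho\ge2$ and the formula in Theorem 2 is unsatisfiable, then no Boolean function of $\rho q$ half-spaces separates the resulting sets.*

**Proof.** MADC is a special case of MCLE with $n=d+1$, and both reductions produce labelled point sets. The proof of Proposition 2(b) uses only that each positive point and each negative point differ in the sign of some member. This holds for any decision rule built from the corresponding half-spaces. ∎
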